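\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{myalgorithm}[theorem]{Algorithm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\range}{range}

\title{A square-root barrier for the full restricted singular value
decomposition, and an algorithm that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

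\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the factors of the full restricted singular
value decomposition (RSVD) can reproduce a matrix triplet. Let $\eps$ be
the unit roundoff. Our first result is that a backward error of order
$\eps$ is out of reach. If the stored factors are subject to relative
errors of size $\eps$, then some nonsingular $2\times2$ triplets force a
backward error of order $\sqrt{\eps}$. If the nonsingular factors are
stored explicitly as floating-point matrices, then no choice of their
entries achieves an exponent above $1/2$ in all dimensions. Our second
result is a matching algorithm. Given the standard backward stable
matrix decompositions, it computes an RSVD of any real triplet in
working precision, with backward error $\cO(\sqrt{\eps})$ and without
rank decisions. Our third result is an existence theorem for all
generalized singular value decompositions of De~Moor and Zha. Every
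product or quotient chain of real matrices with dimensions at most $N$
is within relative distance $\delta$ of a chain that is diagonalized by
matrices with condition numbers at most $108N^2/\delta$. The bound does
not depend on the number, shapes, or ranks of the matrices, and its
dependence on $\delta$ is sharp. Hence factors with backward error at
most $40N\sqrt{\eps}$ exist for chains of every length, provided that
$N\sqrt{\eps}\le10^{-3}$.
\end{abstract}

\section{Introduction}\label{sec:int}

The restricted singular value decomposition (RSVD) of Zha~\cite{Zha91}
and De~Moor and Golub~\cite{MG91} factors three matrices
$A\in\bbR^{p\times q}$, $B\in\bbR^{p\times m}$, and
$C\in\bbR^{n\times q}$ as
\begin{equation}\label{eq:rsvd}
  A=S\Sigma_\alpha T,\qquad B=S\Sigma_\beta U^T,\qquad
  C=V\Sigma_\gamma T,
\end{equation}
with $S$ and $T$ nonsingular, $U$ and $V$ orthogonal, and the $\Sigma$s
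quasi-diagonal. It is used for structured rank reduction and for
constrained least squares problems. Some applications need only the
restricted singular values, but others need $S$ and $T$ themselves. An
example is the CUR factorization of Gidisu and Hochstenbach~\cite{GH22},
which selects rows and columns of the data from these two factors. This
work is about the accuracy with which the full
decomposition~\eqref{eq:rsvd} can be computed.

For two matrices the question has a satisfactory answer. The quotient
singular value decomposition (QSVD) can be computed backward stably from
a QR decomposition and a CS decomposition~\cite{VL85,Sut12}, and Bai and
Demmel~\cite{BD93} give a Jacobi-type alternative. For three matrices,
Zha~\cite{Zha92} uses an implicit Kogbetliantz iteration, and Chu,
De~Lathauwer, and De~Moor~\cite{CLM00} use a reduction to a CS
decomposition. Both start with several dependent rank decisions.
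Drma\v{c}~\cite{Drm00} obtains accurate singular values under suitable
assumptions, but not the full decomposition. Gidisu and
Hochstenbach~\cite{GH22} follow~\cite{MG91} and combine two QSVDs,
assuming that $B$ has full row rank and $C$ full column rank.

Zwaan~\cite{Zwa20} splits the computation in two. Orthogonal
transformations first produce a generalized Schur form, and a
postprocessing phase then produces $S$ and $T$. He gives the
postprocessing in exact arithmetic, shows that it requires delicate
decisions about which computed entries are zero, and names a numerically
sound version of it as the main open problem. We show that the
difficulty would remain even if all such decisions were made correctly,
and we determine the accuracy that can be reached. There are three main
results.

The first result, in Section~\ref{sec:low}, consists of two lower
bounds. Theorem~\ref{thm:low} gives a nonsingular upper-triangular
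$2\times2$ triplet with well-separated restricted singular values, for
which rounding the factors can cause a backward error of
$\sqrt{\eps}/50$. This holds for any decomposition and for all the usual
ways to store it. One might hope to escape by choosing floating-point
entries whose errors cancel. Theorem~\ref{thm:lattice} shows that this
cannot raise the exponent $1/2$ when $T$ is stored explicitly, whatever
the cost and the internal precision of the method.

The second result, in Section~\ref{sec:alg}, is an algorithm with
backward error $\cO(\sqrt{\eps})$ for triplets of all shapes and ranks.
It has cubic cost, uses only standard routines in working precision, and
makes no rank decisions. It is a regularized form of the construction
with two QSVDs. The regularization is applied to one particular matrix,
so that only one ill-conditioned solve is needed for any shape.

The third result, in Section~\ref{sec:chain}, concerns the whole tree of
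generalized singular value decompositions of De~Moor and
Zha~\cite{MZ91}, in which the RSVD is one of the cases with three
matrices. For $k$ square matrices, regularizing each matrix separately
guarantees only a backward error of order
$\eps^{1/(1+\lfloor k/2\rfloor)}$. Theorem~\ref{thm:chain} and
Corollary~\ref{cor:chain} show that the exponent is in fact $1/2$ for
every $k$, with a constant independent of $k$, for rectangular and rank
deficient matrices too. This is an existence result. We make it
constructive in exact arithmetic for nonsingular matrices, but we do not
give a floating-point algorithm for general chains. The algorithms for
long products in~\cite{Ste97,GSV00} have a different aim, namely the
singular values and vectors of the product.

The trade-off between a perturbation of size $\delta$ and a condition
number of size $1/\delta$ is known from other problems. It underlies
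static pivoting~\cite{LD98} and Davies' approximate
diagonalization~\cite{Dav07}. Banks, Kulkarni, Mukherjee, and
Srivastava~\cite{BKMS21} proved Davies' conjecture: every complex
$N\times N$ matrix is within relative distance $\delta$ of one with
eigenvector condition number at most $4N^{3/2}(1+1/\delta)$. Their
perturbation is random; see Colbrook~\cite{Col26} for a deterministic
regularization. Theorem~\ref{thm:chain} is a counterpart for generalized
singular value decompositions. The closest earlier result with no
dependence on length that we know is Millionshchikov's
theorem~\cite{Mil69} that integrally separated differential systems,
which can be reduced to diagonal form, are dense. That theorem is
qualitative and concerns square systems without orthogonality
conditions. Our proof maximizes a product of determinants, in the spirit
of rank-revealing factorizations~\cite{GE96}. Determinants of a similar
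kind occur as semi-invariants of quivers~\cite{Sch91}.

All matrices are real, $\|\cdot\|$ is the 2-norm, $\kappa(\cdot)$ is the
2-norm condition number, and $[A;\,C]$ stacks $A$ on top of $C$. Blocks
may be empty. We use the standard model of floating-point
arithmetic~\cite[Ch.~2]{Hig02} and ignore overflow and underflow. Unless
stated otherwise, $\cO(\cdot)$ hides a polynomial in the dimensions.

\section{Background and theory}\label{sec:th}

We call a matrix \emph{quasi-diagonal} if each row and each column has
at most one nonzero entry. Permutations and diagonal scalings bring the
$\Sigma$s in~\eqref{eq:rsvd} into the block form and normalization
of~\cite[Sec.~2]{Zwa20}. They do not change the two quantities defined
next.

\begin{definition}\label{def:eta}
Let $A$, $B$, and $C$ be nonzero. A \emph{decomposition} is a tuple
$\cD=(S,T,\Sigma_\alpha,\Sigma_\beta,\Sigma_\gamma)$ with $S$ and $T$
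nonsingular and the $\Sigma$s nonnegative and quasi-diagonal. Its
\emph{backward error} is
\[
  \eta(\cD)=\min_{U,V}\max\left\{
  \frac{\|A-S\Sigma_\alpha T\|}{\|A\|},
  \frac{\|B-S\Sigma_\beta U^T\|}{\|B\|},
  \frac{\|C-V\Sigma_\gamma T\|}{\|C\|}\right\},
\]
where $U$ and $V$ range over the orthogonal matrices. Its \emph{robust
backward error} $\eta_{\eps}(\cD)$ is the supremum of $\eta$ over all
relative perturbations of size at most $\eps$ in the stored entries. It
is infinite if such a perturbation makes $S$ or $T$ singular.
\end{definition}

Thus $\eta$ measures the distance to a triplet for which $\cD$ is exact,
and $\eta_{\eps}$ measures what can be guaranteed if the factors are
known to working precision only. The minimum over $U$ and $V$ makes the
lower bounds valid even if these two matrices are stored exactly.

There are three usual formats. The \emph{direct} format, which is our
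default, stores $S$ and $T$. The \emph{triangular} format stores a QR
decomposition of $S$ and an RQ decomposition of $T$. The \emph{inverse}
format stores $S^{-T}$ and $T^{-1}$. All three store the $\Sigma$s.

The RSVD is a special case of the following notion.

\begin{definition}\label{def:chain}
A \emph{chain} consists of spaces $\cV_j=\bbR^{n_j}$ with $n_j\ge1$ for
$j=0,\dots,k$, and matrices $A_1,\dots,A_k$. Each $A_j$ is either
\emph{forward}, mapping $\cV_{j-1}$ to $\cV_j$, or \emph{backward},
mapping $\cV_j$ to $\cV_{j-1}$. A \emph{diagonal form} consists of
nonsingular matrices $X_0,\dots,X_k$, with $X_0$ and $X_k$ orthogonal,
and nonnegative quasi-diagonal matrices $\Sigma_j$ such that
\[
  A_j=X_j\Sigma_jX_{j-1}^{-1}\quad\text{(forward)},\qquad
  A_j=X_{j-1}\Sigma_jX_j^{-1}\quad\text{(backward)}.
\]
\end{definition}

Up to transposing some of the matrices, these are the decompositions
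of~\cite{MZ91}. The RSVD is the chain $B$, $A$, $C$ in which only $A$ is
backward, with $X_0=U$, $X_1=S$, $X_2=T^{-1}$, and $X_3=V$. If all $A_j$
are square and nonsingular, then a diagonal form yields the SVD of
$A_k^{\pm1}\cdots A_1^{\pm1}$, where the backward matrices are inverted.

Since the columns of the interior $X_j$ may be scaled freely, we measure
their condition by
\[
  \chi(X)=\sum_i\|X\bm e_i\|\,\|\bm e_i^TX^{-1}\|.
\]
This is the sum of the norms of the projectors $X\bm e_i\bm e_i^TX^{-1}$.
If we scale the columns so that $\|X\bm e_i\|=\|\bm e_i^TX^{-1}\|$ for
all $i$, then
\begin{equation}\label{eq:balance}
  \|X\|_F^2=\|X^{-1}\|_F^2=\chi(X),\quad\text{and so}\quad
  \kappa(X)\le\chi(X).
\end{equation}

\section{Lower bounds for the backward error}\label{sec:low}

\subsection{The 2-by-2 RSVD}

The first equation in~\eqref{eq:rsvd} writes $A$ as a sum of rank-one
terms. These terms can be much larger than $A$, and a small perturbation
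of the triplet need not remove the cancellation. For $0<\mu\le1/10$
consider
\begin{equation}\label{eq:example}
  A=\begin{bmatrix}1&-\mu\\0&1\end{bmatrix},\qquad
  B=\begin{bmatrix}\mu&0\\0&1\end{bmatrix},\qquad
  C=\begin{bmatrix}1&0\\0&\mu\end{bmatrix}.
\end{equation}
Then $M=CA^{-1}B=\mu\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$
has the singular values $\mu(\sqrt5\pm1)/2$.

\begin{lemma}\label{lem:cancel}
Let $\cD$ be a decomposition of~\eqref{eq:example} with
$\eta(\cD)\le\mu/50$. Then one of the two rank-one terms of
$S\Sigma_\alpha T$ has norm at least $1/(7\mu)$. Moreover,
$\chi(S)\ge1/(8.4\mu)$.
\end{lemma}

\begin{proof}
Write $\eta=\eta(\cD)$, and let $(A',B',C')$ be a triplet within
relative distance $\eta$ for which $\cD$ is exact. These three matrices
are nonsingular, so after permutations the $\Sigma$s are diagonal with
positive entries $\alpha_i$, $\beta_i$, and $\gamma_i$. Let
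$H_i=\alpha_iS\bm e_i\bm e_i^TT$. The matrix
$M'=C'A'^{-1}B'=V\Sigma_\gamma\Sigma_\alpha^{-1}\Sigma_\beta U^T$ has the
singular values $\lambda_i=\beta_i\gamma_i/\alpha_i$, and
\begin{equation}\label{eq:identity}
  B'M'^TC'=S\Sigma_\beta^2\Sigma_\alpha^{-1}\Sigma_\gamma^2T
  =\lambda_1^2H_1+\lambda_2^2H_2.
\end{equation}
We have $\|A\|,\|A^{-1}\|\le1.1$, $\|B\|=\|C\|=1$, and $\eta\le0.002$.
Therefore $\|A'^{-1}-A^{-1}\|\le1.34\eta$ and
$\|M'-M\|\le4\eta\le0.08\mu$. Since $\|M\|\le1.62\mu$, it follows that
$\lambda_i\le1.7\mu$ and
\[
  \|B'M'^TC'-BM^TC\|\le(1+\eta)^2\,0.08\mu+(2\eta+\eta^2)\,1.62\mu
  \le0.1\mu.
\]
The $(2,1)$ entry of $BM^TC$ is $\mu$. Hence~\eqref{eq:identity} gives
$0.9\mu\le2(1.7\mu)^2\max_i\|H_i\|$, which implies the first claim. The
second follows from $H_i=S\bm e_i\bm e_i^TS^{-1}A'$ and $\|A'\|\le1.2$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $\sqrt{\eps}\le\mu\le1/10$. In each of the three formats, every
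decomposition $\cD$ of~\eqref{eq:example} satisfies
$\eta_{\eps}(\cD)>\eps/(50\mu)$. In particular,
$\eta_{\eps}(\cD)>\sqrt{\eps}/50$ if $\mu=\sqrt{\eps}$.
\end{theorem}

\begin{proof}
Suppose that $\eta_{\eps}(\cD)\le\eps/(50\mu)$. This bound is at most
$\mu/50$, so Lemma~\ref{lem:cancel} gives an $i$ with
$\|H_i\|\ge1/(7\mu)$. Replacing $\alpha_i$ by $(1+\eps)\alpha_i$ changes
$S\Sigma_\alpha T$ by $\eps H_i$. The product is within
$\eta_{\eps}(\cD)\|A\|$ of $A$ both before and after the change. Thus
$\eps/(7\mu)\le2.2\,\eps/(50\mu)$, which is false.
\end{proof}

Normalizing so that $\Sigma_\alpha$ is exactly representable does not
help, because scaling a column of $S$ has the same effect as scaling
$\alpha_i$.

\subsection{Factors with floating-point entries}

Theorem~\ref{thm:low} lets an adversary choose the rounding errors. The
next theorem lets the algorithm choose them. We consider binary
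floating-point numbers with $t$ significant digits and unbounded
exponents, so that $\eps=2^{-t}$. The idea is that the rows of $T$ are
large compared with $A$. The spacing of their entries then confines the
columns of $S\Sigma_\alpha T$ to a coarse lattice, and there are too few
such lattices.

\begin{theorem}\label{thm:lattice}
For every $\omega\in(1/2,1)$ there are dimensions $p$ and $q$ with the
following property. For all sufficiently small $\eps$ there is a
floating-point triplet, with $A\in\bbR^{p\times q}$ of full row rank and
$B$ and $C$ square and nonsingular, such that $\eta(\cD)>\eps^\omega$ for
every decomposition $\cD$ in which $T$ has floating-point entries. The
other factors may be arbitrary real matrices of the required form.
\end{theorem}

\begin{proof}
Choose $p\ge2$ such that $\vartheta=(2p-1)\omega-p>0$, choose an integer
$\nu$ with $\nu\vartheta>2p^2$, and let $q=p+\nu$. Put
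$\eta=2\eps^\omega$ and $\mu=K\eta$, where $K$ is a large constant fixed
below. In this proof the implied constants depend on $p$ and $\nu$, and
on $K$ once it is fixed.

Let $W$ be a $p\times p$ orthogonal matrix whose last row is
$p^{-1/2}[1\;\cdots\;1]$, and let $M=W\diag(1,2,\dots,p)$. For
$G\in[1,2]^{p\times\nu}$ define
\[
  A=[I\;\;G],\qquad B=\diag(1,\dots,1,\mu),\qquad
  C=\begin{bmatrix}\mu M^{-1}B^{-1}&0\\0&I\end{bmatrix}
    \begin{bmatrix}I&G\\0&I\end{bmatrix}.
\]
These matrices have norm $\cO(1)$, the inverses of $B$ and $C$ have norm
$\cO(1/\mu)$, and $\mu B^{-1}AC^{-1}=[M\;\,0]$. Call $G$ \emph{good} if
this triplet has a decomposition with floating-point $T$ and backward
error at most $\eta$. We show that the outer measure of the set of good
$G$ tends to zero with $\eps$.

Let $G$ be good, and let $(A',B',C')$ be a corresponding triplet for
which the decomposition is exact. Then $B'=B(I+F_1)$ and $C'=(I+F_2)C$
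with $\|F_i\|=\cO(1/K)$. Also,
$\mu B^{-1}(A'-A)C^{-1}=\cO(\eta/\mu)=\cO(1/K)$. For large $K$ the
matrices $B'$ and $C'$ are therefore nonsingular, and
\[
  \mu\,U\Sigma_\beta^{-1}\Sigma_\alpha\Sigma_\gamma^{-1}V^T
  =\mu B'^{-1}A'C'^{-1}=[M\;\,0]+\cO(1/K).
\]
The product of the $\Sigma$s is quasi-diagonal, so $U$ is an eigenvector
matrix of $MM^T+\cO(1/K)$. The eigenvalues of $MM^T$ are distinct.
Hence $U=W+\cO(1/K)$ up to the order and signs of the columns.

Now consider
\[
  Z=U^TB'^{-1}A'=\Sigma_\beta^{-1}\Sigma_\alpha T.
\]
Each row of $Z$ is a real multiple of a row of $T$. If $\bm g$ is a
column of $G$ and $\bm g'$ is the corresponding column of $A'$, then the
corresponding column of $\mu Z$ is
\[
  U^T(I+F_1)^{-1}\mu B^{-1}\bm g'=g_p\,U^T\bm e_p+\cO(1/K+\mu).
\]
Fix $K$ so large that, for all small $\eps$, every entry in the last
$\nu$ columns of $\mu Z$ has magnitude between $p^{-1/2}/2$ and
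$3p^{-1/2}$.

All floating-point numbers of magnitude at least $2^e$ are integer
multiples of $2^{e+1}\eps$. Apply this to the last $\nu$ entries of a
row of $T$, with $2^e$ the largest power of two that does not exceed any
of their magnitudes. It follows that the last $\nu$ entries in row $i$
of $Z$ are integer multiples of a number $h_i$ that lies between $\eps$
and $2\eps$ times the smallest of their magnitudes. So $h_i$ is bounded
above and below by constant multiples of $\eps/\mu$, and the integers
are at most $6/\eps$ in magnitude. With $L=B'U\diag(h_1,\dots,h_p)$, each
of the last $\nu$ columns of $A'=B'UZ$ has the form
\begin{equation}\label{eq:lattice}
  \bm g'=L\bm z,\qquad \bm z\in\mathbb Z^p,\qquad
  \|\bm z\|_\infty\le6/\eps.
\end{equation}
For small $\eps$ and some constant $c>0$, we also have
\begin{equation}\label{eq:class}
  \|L\|\le1\quad\text{and}\quad|\det L|\ge c\,\eps^p\mu^{1-p}.
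\end{equation}

The set of all matrices satisfying~\eqref{eq:class} contains an
$\eta\eps$-net with at most $(3/(\eta\eps))^{p^2}\le(3/\eps^2)^{p^2}$
elements. By~\eqref{eq:lattice}, there is an $L_0$ in the net such that
all $\nu$ columns of $G$ are within $\cO(\eta)$ of the lattice
$L_0\mathbb Z^p$. The fundamental cells of this lattice have volume
$|\det L_0|$ and diameter at most $\sqrt p$. Therefore only
$\cO(1/|\det L_0|)$ lattice points lie within distance $1$ of $[1,2]^p$.
The points of $[1,2]^p$ within $\cO(\eta)$ of the lattice thus form a
set of volume
\[
  \cO(\eta^p\mu^{p-1}\eps^{-p})=\cO(\eps^{\vartheta}).
\]
Taking the $\nu$th power and summing over the net bounds the outer
measure of the good $G$ by $\cO(\eps^{\nu\vartheta-2p^2})$, which tends
to zero.

Finally, take a $G$ that is not good and round the triplet to
floating-point numbers. This is a relative change of $\cO(\eps)$, which
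preserves the ranks because $\eps/\mu\to0$. For small $\eps$, a
decomposition with backward error at most $\eps^\omega$ for the rounded
triplet has backward error at most $\eta$ for the original one. So no
such decomposition has a floating-point $T$.
\end{proof}

\section{An algorithm for the full RSVD}\label{sec:alg}

We assume the usual backward stable routines for the QR decomposition,
linear systems, the SVD~\cite{Hig02}, and the CS
decomposition~\cite{VL85,Sut12}, each at cubic cost. In particular, a
computed orthogonal factor is within $\cO(\eps)$ of an exactly
orthogonal matrix. We use two building blocks.

The first is $\lift_\delta(M)$. It computes an SVD of $M$, replaces every
singular value $\sigma$ by $\max\{\sigma,\delta\}$, and multiplies the
factors again. For $\|M\|=\cO(1)$ and $\delta\le1$, the result is within
$\delta+\cO(\eps)$ of $M$, and its singular values are at least
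$\delta-\cO(\eps)$. If the singular values of $M$ were already at least
$\delta$, then the result is within $\cO(\eps)$ of $M$.

The second is the QSVD of a pair $(M_1,M_2)$ such that $[M_1;\,M_2]$ has
at least as many rows as columns. A thin QR decomposition of
$[M_1;\,M_2]$ and a CS decomposition of its orthonormal factor give
\begin{equation}\label{eq:qsvd}
  \begin{bmatrix}M_1\\M_2\end{bmatrix}
  =\begin{bmatrix}W_1\Gamma_1\\W_2\Gamma_2\end{bmatrix}R
  +\cO(\eps)\left\|\begin{bmatrix}M_1\\M_2\end{bmatrix}\right\|,
  \qquad
  \Gamma_1^T\Gamma_1+\Gamma_2^T\Gamma_2=I+\cO(\eps).
\end{equation}
Here $W_1$ and $W_2$ are orthogonal, $\Gamma_1$ and $\Gamma_2$ are
nonnegative and quasi-diagonal, and $R$ is square. The singular values
of $R$ and $[M_1;\,M_2]$ agree to within $\cO(\eps)\|[M_1;\,M_2]\|$. No
rank assumption is needed.

The columns of $S$ come from two sources: the range of $B$, and the
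image under $A$ of the null space of $C$. Eliminating these one after
the other can amplify errors twice. The algorithm below instead
regularizes them together in Step~4.

\begin{myalgorithm}[Full RSVD]\label{alg:rsvd}\strut\\
\textbf{Input:} Nonzero $A\in\bbR^{p\times q}$, $B\in\bbR^{p\times m}$,
$C\in\bbR^{n\times q}$, and a parameter $\delta$, by default
$\sqrt{\eps}$.\\
\textbf{Output:} $S$, $T$, $U$, $V$, $\Sigma_\alpha$, $\Sigma_\beta$,
and $\Sigma_\gamma$ as in~\eqref{eq:rsvd}.
\begin{enumerate}
\item Scale $A$, $B$, and $C$ to have norms in $[1/2,1]$. If $m+q<n+p$,
  continue with $(A^T,C^T,B^T)$. Undo both changes on return.
\item If $q\ge n+p$, compute an SVD $B=S\Sigma_\beta U^T$. Let
  $T=\lift_\delta([S^TA;\,C;\,0])\in\bbR^{q\times q}$,
  $\Sigma_\alpha=[I\;0\;0]$, $\Sigma_\gamma=[0\;I\;0]$, and $V=I$, and
  return.
\item Let $d=\max\{q-n,0\}$. From an SVD of $C$, write
  $\lift_\delta(C)=[C_1\;\,0]Q^T$ with $Q$ orthogonal, and let
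  $[A_1\;A_2]=AQ$. The last block has $d$ columns in both cases.
\item Let $[B'\;A_2']=\lift_\delta([B\;A_2])$. Compute the QSVD of
  $(B'^T,A_2'^T)$ in the form
  \[
    B'=S_0\diag(I_{p-d},\Gamma)\,U_0^T,\qquad
    A_2'=S_0\,[0;\,\Lambda]\,W^T,\qquad\Lambda\in\bbR^{d\times d}.
  \]
\item Solve $S_0Z=A_1$, and partition $Z=[Z_1;\,Z_2]$ so that $Z_2$ has
  $d$ rows.
\item Compute the QSVD $\delta Z_1=U_1\Gamma_ZT_1$,\;
  $C_1=V\Gamma_CT_1$.
\item Let $S=S_0\diag(U_1,I)$, $U=U_0\diag(U_1,I)$, and
  \begin{gather*}
    \Sigma_\alpha=\delta^{-1}\diag(\Gamma_Z,I_d),\qquad
    \Sigma_\beta=\diag(I_{p-d},\Gamma),\qquad
    \Sigma_\gamma=[\Gamma_C\;\,0],\\
    T=\lift_{\tau}\left(
    \begin{bmatrix}T_1&0\\\delta Z_2&\delta\Lambda W^T\end{bmatrix}
    Q^T\right).
  \end{gather*}
  Here $\tau=\cO(\eps)$ is a multiple of $\eps$ large enough that $T$
  stays nonsingular under rounding errors.
\end{enumerate}
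\end{myalgorithm}

The sizes of all blocks depend on the dimensions only, so no ranks are
determined. If one of the input matrices is zero, we can skip its
scaling and set its $\Sigma$ to zero at the end.

\begin{theorem}\label{thm:alg}
Assume the routines above, and let $c\eps\le\delta\le1$, where $c$ is a
sufficiently large polynomial in the dimensions. Then
Algorithm~\ref{alg:rsvd} has cubic cost, and its output $\cD$ satisfies
the following.
\begin{enumerate}
\item For every triplet, $\eta_{\eps}(\cD)=\cO(\delta+\eps/\delta)$. This
  bound is realized by orthogonal matrices within $\cO(\eps)$ of the
  computed $U$ and $V$. In particular, $\delta=\sqrt{\eps}$ gives
  $\eta_{\eps}(\cD)=\cO(\sqrt{\eps})$.
\item At least one of $\kappa(S)$ and $\kappa(T)$ is $\cO(1/\delta)$. If
  $m\ge p$ and $n\ge q$, then both are.
\item If $m\ge p$ and $n\ge q$, and all singular values of the scaled
  $B$ and $C$ are at least $\delta$, then
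  $\eta_{\eps}(\cD)=\cO(\eps/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm consists of a fixed number of decompositions, solves, and
products, which gives the cost. After Step~1 we have $m+q\ge n+p$. If
the algorithm returns in Step~2, then $S$ is orthogonal up to
$\cO(\eps)$, $\kappa(T)=\cO(1/\delta)$, and all residuals are
$\cO(\delta)$. This proves the first two claims in that case, and the
third does not apply.

Otherwise $d<p$, and $m+d\ge m+q-n\ge p$. So $[B\;A_2]$ has at least as
many columns as rows, and~\eqref{eq:qsvd} applies in Step~4. The
quasi-diagonal factor belonging to $A_2'$ is $p\times d$ and therefore
has at least $p-d$ zero rows. In those rows the factor belonging to $B'$
has an entry $1+\cO(\eps)$, which we set to $1$. Permutations then give
the form in Step~4, with residuals $\cO(\eps)$. Because of the lift,
\[
  \|S_0\|\le2\quad\text{and}\quad\sigma_{\min}(S_0)\ge\delta/2.
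\]
The backward stable solve in Step~5 therefore gives
\[
  \|Z\|=\cO(1/\delta)\quad\text{and}\quad
  \|S_0Z-A_1\|=\cO(\eps)\|Z\|=\cO(\eps/\delta).
\]

The matrix $C_1$ is $n\times\min\{n,q\}$, and its singular values are at
least $\delta-\cO(\eps)$. Thus~\eqref{eq:qsvd} applies in Step~6 to a
pair of norm $\cO(1)$. The residuals are $\cO(\eps)$, and
$\|T_1\|=\cO(1)$ and $\sigma_{\min}(T_1)\ge\delta/2$. Consequently,
\begin{equation}\label{eq:norms}
  \|S\|,\ \|T\|,\ \|\Sigma_\beta\|,\ \|\Sigma_\gamma\|=\cO(1)
  \quad\text{and}\quad\|\Sigma_\alpha\|=\cO(1/\delta).
\end{equation}
By~\eqref{eq:norms}, any change of size $\cO(\eps)$ in $S$, $T$, $U$, or
$V$ changes the three products in~\eqref{eq:rsvd} by $\cO(\eps/\delta)$.
So does any relative change of size $\cO(\eps)$ in the $\Sigma$s. This
covers the rounding errors and the lift in Step~7, the replacement of
computed orthogonal factors by exact ones, and the perturbations in the
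definition of $\eta_{\eps}$.

Up to errors of size $\cO(\eps/\delta)$, we now find
\begin{align*}
  S\Sigma_\alpha T
  &=S_0\begin{bmatrix}\delta^{-1}U_1\Gamma_ZT_1&0\\
     Z_2&\Lambda W^T\end{bmatrix}Q^T=[A_1\;A_2']Q^T,\\
  S\Sigma_\beta U^T
  &=S_0\diag(U_1U_1^T,\Gamma)U_0^T=B',\\
  V\Sigma_\gamma T&=[V\Gamma_CT_1\;\,0]Q^T=[C_1\;\,0]Q^T.
\end{align*}
The right-hand sides differ from $A$, $B$, and $C$ only by the lifts in
Steps~3 and~4, that is, by $\cO(\delta)$. This proves the first claim.

We have $\kappa(S)=\cO(1/\delta)$ because of the bounds on $S_0$. The
conditions $m\ge p$ and $n\ge q$ are preserved by the transposition in
Step~1 and imply $d=0$. Then $T=T_1Q^T+\cO(\eps)$, so
$\kappa(T)=\cO(1/\delta)$ too. Under the assumptions of the third claim,
the lifts in Steps~3 and~4 make changes of size $\cO(\eps)$ only.
\end{proof}

Theorem~\ref{thm:low} shows that the first and third claims are both
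optimal up to the factors that depend on the dimensions. For square
triplets with $\kappa(B),\kappa(C)\le K$, and for large $K$, the best
possible worst-case robust backward error is therefore of order
$\min\{K\eps,\sqrt{\eps}\}$.

\begin{remark}
A QR decomposition of $S$ and an RQ decomposition of $T$ change these
matrices by $\cO(\eps)$. By~\eqref{eq:norms}, the same error bounds
therefore hold for the triangular format. Note also that the
zero pattern of the computed $\Sigma$s belongs to a nearby triplet. The
algorithm does not recover the exact ranks of the input.
\end{remark}

\section{Generalized singular value decompositions of any length}
\label{sec:chain}

Consider a chain as in Definition~\ref{def:chain}, and let
$N=\max_jn_j$. Suppose for a moment that all $A_j$ are square with norm
one, and that we lift their singular values to $\delta$. Up to column
scaling, $X_j$ is then the product of an orthogonal matrix and either
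$j$ or $k-j$ of the matrices $A_i^{\pm1}$. This gives the bound
$\delta^{-\min\{j,k-j\}}$ on the condition number, and balancing it
against $\delta$ gives the exponent $1/(1+\lfloor k/2\rfloor)$ from the
introduction. To do better we must choose the perturbations jointly. We
do this by maximizing one function $\Phi$, whose zeros are the places
where the diagonal form breaks down.

\subsection{Diagonal forms from determinants}\label{sec:det}

Assume in this subsection that every $A_j$ has full rank. We attach an
interval of integers to each space. Let $a_0=0$, and determine $a_j$ and
$b_j$ by $b_j-a_j=n_j$ and
\[
  a_j=a_{j-1}\ \text{ if $A_j$ is forward},\qquad
  b_j=b_{j-1}\ \text{ if $A_j$ is backward}.
\]
In both cases $A_j$ has $b_j-a_{j-1}$ rows. The basis vectors of $\cV_j$
will be labeled by the integers $i$ with $a_j<i\le b_j$.

An integer $r$ is \emph{active} at $j$ if $a_j<r<b_j$, so that $n_j-1$
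integers are active at $j$. A \emph{run} consists of an integer $r$ and
a maximal interval $j_0\le j\le j_1$ on which $r$ is active. Consecutive
intervals share an endpoint. Hence $n_{j_0}>n_{j_0-1}$ if $j_0>0$, and
$n_{j_1}>n_{j_1+1}$ if $j_1<k$.

For each nonsquare $A_j$ we fix a complete flag, that is, a nested
sequence with one subspace of each dimension, in the larger of its two
spaces. We require that the flag includes $\range A_j$ if the larger
space is the target, and $\ker A_j$ if it is the source. We also take
orthogonal matrices $U$ and $V$ of orders $n_0$ and $n_k$.

To each run we associate the following linear equations for the unknowns
$\bm x_j\in\cV_j$, $j_0\le j\le j_1$.
\begin{enumerate}
\item The vector $\bm x_{j_0}$ lies in a subspace of dimension
  $r-a_{j_0}$. This subspace is taken from the flag of $A_{j_0}$ if
  $j_0>0$, and is spanned by the leading columns of $U$ if $j_0=0$.
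\item For $j_0<j\le j_1$, we have $\bm x_j=A_j\bm x_{j-1}$ if $A_j$ is
  forward, and $\bm x_{j-1}=A_j\bm x_j$ if $A_j$ is backward.
\item The vector $\bm x_{j_1}$ lies in a subspace of dimension
  $b_{j_1}-r$. This subspace is taken from the flag of $A_{j_1+1}$ if
  $j_1<k$, and is spanned by the trailing columns of $V$ if $j_1=k$.
\end{enumerate}
We write the two boundary conditions as orthogonality to a fixed
orthonormal basis of the orthogonal complement. At the ends of the chain
we use the remaining columns of $U$ and $V$ for this. The number of
scalar equations is
\[
  (b_{j_0}-r)+\sum_{j=j_0+1}^{j_1}(b_j-a_{j-1})+(r-a_{j_1})
  =\sum_{j=j_0}^{j_1}n_j.
\]
Each run $\rho$ thus has a square coefficient matrix $K_\rho$, and we
define
\[
  \Phi=\prod_\rho|\det K_\rho|.
\]

Let $r$ be active at $j$. The \emph{left part} of its run consists of
the first boundary condition and the equations for $A_i$ with $i\le j$.
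The \emph{right part} consists of the other equations. Let $\cF_j^r$ and
$\cG_j^r$ be the sets of values that $\bm x_j$ takes in solutions of the
left part and of the right part, respectively. For inactive $r$, let
$(\cF_j^r,\cG_j^r)=(0,\cV_j)$ if $r\le a_j$, and
$(\cF_j^r,\cG_j^r)=(\cV_j,0)$ if $r\ge b_j$.

\begin{lemma}\label{lem:split}
If $\Phi\ne0$, then the following holds for all $j$ and $r$.
\begin{enumerate}
\item $\cV_j=\cF_j^r\oplus\cG_j^r$. If $r$ is active, then
  $\dim\cF_j^r=r-a_j$, and a solution of the left part or of the right
  part is determined by its value $\bm x_j$.
\item $\cF_j^r\subseteq\cF_j^{r+1}$ and $\cG_j^r\supseteq\cG_j^{r+1}$.
\item $A_j$ maps the spaces $\cF^r$ and $\cG^r$ at its source into the
  corresponding spaces at its target.
\end{enumerate}
\end{lemma}

\begin{proof}
This is a dimension count followed by a check of the places where runs
begin and end; see Appendix~\ref{sec:proof}.
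\end{proof}

Let $\Pi_j^r$ be the projector onto $\cF_j^r$ along $\cG_j^r$. By the
lemma, the differences $\Pi_j^i-\Pi_j^{i-1}$ for $a_j<i\le b_j$ are
rank-one projectors that annihilate each other and sum to $I$. For other
$i$ the difference is zero. Let $X_j$ have one column from the range of
each of these projectors. Then $A_j$ maps the column with label $i$ at
its source to a multiple of the column with label $i$ at its target, or
to zero if there is none. So the $X_j$ make every $A_j$ quasi-diagonal.
Changing column signs for $j=1,\dots,k$ in turn makes the entries
nonnegative. Furthermore,
\begin{equation}\label{eq:chi}
  \chi(X_j)=\sum_i\|\Pi_j^i-\Pi_j^{i-1}\|\le2N\max_r\|\Pi_j^r\|.
\end{equation}
The next lemma supplies the orthogonality at the two ends.

\begin{lemma}\label{lem:ends}
If $U$ and $V$ maximize $\Phi$ and the maximum is positive, then we can
take $X_0=U$ and $X_k=V$ up to column signs.
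\end{lemma}

\begin{proof}
Only the runs that start at $0$ involve $U$, and there is one for each
$r$ with $0<r<n_0$. For such a run, let $U_r$ hold the last $n_0-r$
columns of $U$, and let $Y_r$ be an orthonormal basis of $\cG_0^r$. The
right part at $0$ does not involve $U$, and by Lemma~\ref{lem:split} its
solution space is isomorphic to $\cG_0^r$. Choose a basis for the
unknowns that starts with the solutions whose values at $0$ are the
columns of $Y_r$. This makes $K_\rho$ block triangular, so that
\[
  |\det K_\rho|=c_r|\det(U_r^TY_r)|
\]
with $c_r>0$ independent of $U$. The right-hand side is at most $c_r$,
with equality exactly when $U_r$ spans $\cG_0^r$. The spaces $\cG_0^r$
are nested, so some $U$ gives equality for all $r$ at once, and every
maximizer must do so. Then $\Pi_0^r$ is the orthogonal projector onto
the first $r$ columns of $U$, which proves the claim for $X_0$. The
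argument for $X_k$ is the same, with the left parts and the spaces
$\cF_k^r$.
\end{proof}

\subsection{The condition of the factors}

We need one fact about polynomials. Its proof uses two classical
inequalities~\cite{BE95}. Chebyshev's inequality implies that a
polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is
bounded by $(2|x|)^N$ for $|x|\ge1$. Bernstein's inequality states that
$\max|g'|\le L\max|g|$ for a trigonometric polynomial $g$ of degree at
most $L$.

\begin{lemma}\label{lem:poly}
Let $f\ne0$ be a real polynomial of degree at most $N$, let
$h(t)=|f(t)|e^{-t^2}$, and suppose that $h(t_0)\ge\frac12\sup h$. Then
$|t_0|<2\sqrt N$, and $f$ has no real zero $t$ with
$|t-t_0|\le1/(9\sqrt N)$.
\end{lemma}

\begin{proof}
We have $|f|\le e^N\sup h$ on $[-\sqrt N,\sqrt N]$. For
$x=|t|/\sqrt N\ge2$, Chebyshev's inequality gives
\[
  h(t)\le(2xe^{1-x^2})^N\sup h\le(4e^{-3})^N\sup h<\tfrac12\sup h.
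\]
This proves the first claim. For the second, let
$w(s)=f(t_0+s)f(t_0-s)/f(t_0)^2$. The assumption on $t_0$ gives
$|w(s)|\le4e^{2s^2}$. Since $\cos^{4N}\phi\le e^{-2N\sin^2\phi}$, the
function
\[
  g(\phi)=w(\sqrt N\sin\phi)\cos^{4N}\phi
\]
is bounded by $4$. It is an even trigonometric polynomial of degree at
most $6N$ with $g(0)=1$. Applying Bernstein's inequality twice gives
$|g(\phi)-1|\le72N^2\phi^2$. This is less than $1$ for
$|\phi|\le\arcsin(1/(9N))$. Hence $w(s)\ne0$ for
$|s|\le1/(9\sqrt N)$.
\end{proof}

We can now prove the main result of this section. The number $k$ does
not appear in the bound because each perturbation enters fewer than $N$
of the determinants.

\begin{theorem}\label{thm:chain}
Let $A_1,\dots,A_k$ be any chain with dimensions at most $N$, and let
$0<\delta<1$. There are matrices $\Delta_j$ with $\|\Delta_j\|\le\delta$
such that the chain
\[
  \widetilde A_j=A_j(I+\Delta_j)\quad\text{(forward)},\qquad
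  \widetilde A_j=(I+\Delta_j)A_j\quad\text{(backward)}
\]
has a diagonal form with
\[
  \kappa(X_j)\le\chi(X_j)\le\frac{108N^2}{\delta}
  \qquad(j=0,\dots,k).
\]
\end{theorem}

\begin{proof}
Suppose first that all $A_j$ have full rank. Replace each interior space
$\cV_j$ by two copies $\cV_j^-$ and $\cV_j^+$, joined by a new forward
matrix $I+E_j$. The matrix $A_j$ now joins $\cV_{j-1}^+$ and $\cV_j^-$,
where we identify $\cV_0^+=\cV_0$ and $\cV_k^-=\cV_k$. The two copies
have the same interval $(a_j,b_j)$, and the fixed flags do not depend on
the $E_j$. So the function $\Phi$ of the longer chain is defined for all
$U$, $V$, and $E_1,\dots,E_{k-1}$. With $\theta=\delta/2$, let
\[
  \Psi=\Phi\cdot\exp\Bigl(-\frac{4N}{\theta^2}\sum_j\|E_j\|_F^2\Bigr).
\]

\emph{The function $\Phi$ is not identically zero.} Restrict $U$ and $V$
to determinant one. Each $\det K_\rho$ is then a real-analytic function
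on a connected manifold, so it suffices to make one run nonsingular at a
time. We pass through the run from left to right. We keep the property
that the solutions of the left part are determined by their last vector,
and that these last vectors form a subspace $\cF$ of dimension $r-a_j$.
Before each $A_j$ in the run, we can move $\cF$ to any subspace of the
same dimension by choosing $U$ or a nonsingular $I+E_{j-1}$.

If $A_j$ is forward, then $\dim\cF<\min\{n_{j-1},n_j\}$, and we arrange
that $\cF\cap\ker A_j=0$. The image of $\cF$ then has the same
dimension. If $A_j$ is backward, then the codimension $b_j-r$ of $\cF$
is less than $\min\{n_{j-1},n_j\}$, and we arrange that $\cF$ and
$\range A_j$ together span $\cV_{j-1}^+$. The preimage of $\cF$ then has
the same codimension. The property is preserved in both cases. The run
ends at $\cV_0$, at some $\cV_j^+$, or at $\cV_k$. We use $U$, $E_j$, or
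$V$, respectively, to make $\cF$ complementary to the subspace in the
last boundary condition. The equations of the run then have only the
zero solution.

Since $\Phi$ grows at most polynomially in the $E_j$, the function
$\Psi$ attains a positive maximum. Fix a maximizer.

\emph{Rank-one changes.} Let $\bm y$ and $\bm z$ be unit vectors, and
replace one $E_j$ by $E_j+s\bm y\bm z^T$. This affects $n_j-1$ of the
matrices $K_\rho$, each by $s$ times a matrix of rank one. So $\Phi$ is
the absolute value of a polynomial in $s$ of degree less than $N$. Also,
$\|E_j+s\bm y\bm z^T\|_F^2$ equals $(s+\bm y^TE_j\bm z)^2$ plus a
constant. In the variable
\[
  t=\frac{2\sqrt N}{\theta}\,(s+\bm y^TE_j\bm z),
\]
the function $\Psi$ therefore has the form in Lemma~\ref{lem:poly}, with
its maximum at $s=0$. The first claim of the lemma gives
$|\bm y^TE_j\bm z|<\theta$. As $\bm y$ and $\bm z$ are arbitrary,
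\begin{equation}\label{eq:small}
  \|E_j\|<\theta.
\end{equation}
The second claim gives
\begin{equation}\label{eq:zerofree}
  \Phi\ne0\quad\text{after any rank-one change of $E_j$ with norm at
  most }\frac{\theta}{18N}.
\end{equation}

\emph{The projectors.} By~\eqref{eq:small}, all matrices of the longer
chain have full rank. Lemmas~\ref{lem:split} and~\ref{lem:ends} thus
give a diagonal form. Let $r$ be active at $\cV_j^-$, let $\Pi$ be the
corresponding projector, and let $\bm v$ be a unit vector with
$\|\Pi\bm v\|=\|\Pi\|$. The left part of the run has a solution with the
value $\bm f=\Pi\bm v$ in $\cV_j^-$. The right part has a solution with
the value $\bm f-\bm v$ in $\cV_j^-$, and hence with the value
$(I+E_j)(\bm f-\bm v)$ in $\cV_j^+$. Now put
\begin{equation}\label{eq:kick}
  E_j'=E_j-(I+E_j)\bm v\bm f^T/\|\bm f\|^2.
\end{equation}
Then $(I+E_j')\bm f=(I+E_j)(\bm f-\bm v)$. With $E_j'$ in place of
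$E_j$, the two solutions join to a nonzero solution for the whole run,
and so $\Phi=0$. The change in~\eqref{eq:kick} has rank one and norm at
most $(1+\theta)/\|\Pi\|$. From~\eqref{eq:zerofree} we conclude that
\[
  \|\Pi\|\le\frac{18N(1+\theta)}{\theta}\le\frac{54N}{\delta}.
\]
By~\eqref{eq:chi}, the basis $X_j$ of $\cV_j^-$ satisfies
$\chi(X_j)\le108N^2/\delta$. The orthogonal matrices $X_0$ and $X_k$
have $\chi\le N$. Scale the columns as in~\eqref{eq:balance}.

We can take $(I+E_j)X_j$ as the basis of $\cV_j^+$. The $X_j$ therefore
give a diagonal form of the chain with $\widetilde A_1=A_1$ and
\[
  \widetilde A_{j+1}=A_{j+1}(I+E_j)\quad\text{(forward)},\qquad
  \widetilde A_{j+1}=(I+E_j)^{-1}A_{j+1}\quad\text{(backward)}.
\]
Since $\theta/(1-\theta)\le\delta$, this proves the theorem for full
rank.

\emph{Arbitrary ranks.} Approximate the chain by a sequence of chains
with full rank. The resulting $\Delta_j$ are bounded, and so are $X_j$
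and $X_j^{-1}$ by~\eqref{eq:balance}. Pass to a convergent subsequence.
Orthogonality, nonnegativity, the quasi-diagonal structure, and all the
bounds are preserved in the limit.
\end{proof}

The perturbations in the theorem preserve the rank of every $A_j$. The
dependence on $\delta$ cannot be improved, even for the RSVD with $N=2$
and with arbitrary additive perturbations. Indeed,
Lemma~\ref{lem:cancel} with $\mu=50\delta$ gives
$\chi(X_1)\ge1/(420\delta)$ for $\delta\le1/500$.

\begin{corollary}\label{cor:chain}
Let $N\sqrt{\eps}\le10^{-3}$. For every chain with dimensions at most
$N$ there are matrices $X_j$ and $\Sigma_j$ of the form required in
Definition~\ref{def:chain} with the following property. Store the
$\Sigma_j$, and for each $j$ either $X_j$ or $X_j^{-1}$, with arbitrary
relative errors of size at most $\eps$ in the entries. Then the stored
factors reproduce every $A_j$ with an error of at most
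$40N\sqrt{\eps}\,\|A_j\|$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:chain} with $\delta=18N\sqrt{\eps}$, so that
$\eps\chi(X_j)\le\xi=6N\sqrt{\eps}$. If the entries of $X$ have relative
errors of size at most $\eps$, then the result is $(I+F)X$ with
$\|F\|\le\eps\chi(X)$. Such errors in $X^{-1}$ give $X^{-1}(I+F)$ with
the same bound. Errors in a quasi-diagonal $\Sigma$ give $(I+D)\Sigma$
with $D$ diagonal and $\|D\|\le\eps$, and
$\|XDX^{-1}\|\le\eps\chi(X)$. The reproduced matrix is therefore
$\widetilde A_j$ multiplied by three factors of the form
$(I+F)^{\pm1}$, each with $\|F\|\le\xi$. Its relative distance to $A_j$
is at most $(1+\delta)(1-\xi)^{-3}-1\le40N\sqrt{\eps}$.
\end{proof}

The global maximum of $\Psi$ is not really needed, because
Lemma~\ref{lem:poly} allows a factor of two. For nonsingular matrices
this turns the proof into a finite procedure.

\begin{proposition}\label{prop:finite}
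Suppose that all $A_j$ are nonsingular of order $N$. In exact
arithmetic, perturbations as in Theorem~\ref{thm:chain} can be found
with at most
\[
  \frac{N(N-1)}{2}\sum_{j=1}^k\log_2\bigl(2\kappa(A_j)\bigr)
\]
rank-one updates of the $E_j$. Each update uses an SVD of the perturbed
product, the associated projectors, and a maximization in one variable.
\end{proposition}

\begin{proof}
There is one run for each $r=1,\dots,N-1$, and it covers the whole
chain. Let $M=A_k^{\pm1}(I+E_{k-1})\cdots(I+E_1)A_1^{\pm1}$. Eliminating
the interior unknowns shows that $|\det K_\rho|$ is a constant multiple
of the magnitude of the leading $r\times r$ minor of $V^TMU$. Hence an
SVD of $M$ gives $U$ and $V$ that maximize $\Phi$, and the maximum is a
constant multiple of $\prod_r\sigma_1(M)\cdots\sigma_r(M)$.

Start with all $E_j=0$, and choose $U$ and $V$ in this way before each
update. If $\|E_j\|\ge\theta$ for some $j$, take the rank-one direction
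given by the leading singular vectors of $E_j$. Otherwise, if some
projector at an interior space $\cV_j^-$ has norm above $54N/\delta$,
take the direction in~\eqref{eq:kick}. In both cases a conclusion of
Lemma~\ref{lem:poly} fails, so maximizing $\Psi$ along this direction
more than doubles it. If neither case occurs, stop. The proof of
Theorem~\ref{thm:chain} then gives the required diagonal form.

At a global maximizer we have $\|I+E_j\|\le2$ by~\eqref{eq:small}. Each
singular value of $M$ there is at most $\prod_j2\kappa(A_j)$ times its
initial value. So $\Psi$ can grow at most by the $N(N-1)/2$th power of
this number, which bounds the number of doublings.
\end{proof}

\section{Conclusions}\label{sec:con}

The postprocessing problem for the RSVD has a sharp answer. No method
can guarantee a robust backward error below order $\sqrt{\eps}$ in any
of the usual formats. In the direct format, no choice of floating-point
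entries raises the exponent $1/2$ in all dimensions.
Algorithm~\ref{alg:rsvd} attains this exponent for all triplets, in the
direct and triangular formats, without rank decisions. Longer products
and quotients lose no further accuracy, in the sense that factors with
backward error at most $40N\sqrt{\eps}$ exist for chains of every
length.

The lower bounds concern the reconstruction of the data from the full
decomposition. They say nothing against the accuracy of the restricted
singular values or of a Schur form, and they do not exclude factors that
are close to the exact factors of a nearby triplet. They do give a
reason to prefer the Schur form of~\cite{Zwa20} whenever it suffices.

Several questions remain. We have no floating-point algorithm that
attains Corollary~\ref{cor:chain} for general chains. For triplets with
$m<p$ or $n<q$, Algorithm~\ref{alg:rsvd} guarantees a condition number
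of order $1/\delta$ for only one of $S$ and $T$, although
Theorem~\ref{thm:chain} shows that both are possible. We do not know
whether Theorem~\ref{thm:lattice} has an analogue for the triangular or
the inverse format. Finally, the factor $N^2$ in
Theorem~\ref{thm:chain} may not be optimal.

\appendix
\section{Proof of Lemma~\ref{lem:split}}\label{sec:proof}

\begin{enumerate}
\item The claim is trivial for inactive $r$, so let $r$ be active at
$j$. The rows of $K_\rho$ are independent. Counting unknowns and
equations shows that the solution spaces of the left and right parts
have dimensions $r-a_j$ and $b_j-r$. A solution of either part with
$\bm x_j=0$ extends by zeros to a solution for the whole run, and is
therefore zero. So $\cF_j^r$ and $\cG_j^r$ have the same two dimensions,
which sum to $n_j$. A vector in their intersection also yields a
solution for the whole run, and is therefore zero.

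\item We prove $\cF_j^r\subseteq\cF_j^{r+1}$ by induction on $j$. Only
the case in which $r$ and $r+1$ are both active at $j$ needs proof.
There are four possibilities.
\begin{itemize}
\item If both runs start at $j$, then the two subspaces come from the
  same flag or from the leading columns of $U$.
\item If both runs start earlier, then the two subspaces are the images
  or the preimages under $A_j$ of nested subspaces.
\item If only the run of $r+1$ starts at $j$, then $r+1=b_{j-1}<b_j$. So
  $A_j$ is forward, and $\cF_j^{r+1}=\range A_j$ contains the image
  $\cF_j^r$.
\item If only the run of $r$ starts at $j$, then $r=a_{j-1}>a_j$. So
  $A_j$ is backward, and $\cF_j^r=\ker A_j$ is contained in the preimage
  $\cF_j^{r+1}$.
\end{itemize}
For $\cG_j^r\supseteq\cG_j^{r+1}$ we use induction from the right. The
first two possibilities are analogous. If only the run of $r+1$ ends at
$j$, then $A_{j+1}$ is forward and $\cG_j^{r+1}=\ker A_{j+1}$. If only
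the run of $r$ ends at $j$, then $A_{j+1}$ is backward and
$\cG_j^r=\range A_{j+1}$. The inclusion follows in both cases.

\item Suppose that $r$ is active at both $j-1$ and $j$. If $A_j$ is
forward, then $\cF_j^r$ is the image of $\cF_{j-1}^r$, and
$\cG_{j-1}^r$ is the preimage of $\cG_j^r$. If $A_j$ is backward, then
$\cF_j^r$ is the preimage of $\cF_{j-1}^r$, and $\cG_{j-1}^r$ is the
image of $\cG_j^r$. The claim follows in both cases.

If $r$ is active at neither index, then it lies on the same side of both
intervals, because they share an endpoint. The claim is then trivial.

Otherwise $r$ is active only at the larger space, and there are four
cases.
\begin{itemize}
\item $A_j$ is forward and $b_{j-1}\le r<b_j$. Then $\cG_{j-1}^r=0$. The
  flag member $\cF_j^r$ has dimension $r-a_j\ge n_{j-1}$, so it contains
  $\range A_j$.
\item $A_j$ is forward and $b_j\le r<b_{j-1}$. Then $\cF_j^r=\cV_j$. The
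  flag member $\cG_{j-1}^r$ has dimension $b_{j-1}-r\le n_{j-1}-n_j$, so
  it lies in $\ker A_j$.
\item $A_j$ is backward and $a_j<r\le a_{j-1}$. Then
  $\cG_{j-1}^r=\cV_{j-1}$. The flag member $\cF_j^r$ has dimension
  $r-a_j\le n_j-n_{j-1}$, so it lies in $\ker A_j$.
\item $A_j$ is backward and $a_{j-1}<r\le a_j$. Then $\cF_j^r=0$. The
  flag member $\cG_{j-1}^r$ has dimension $b_j-r\ge n_j$, so it contains
  $\range A_j$.
\end{itemize}
In each case both required inclusions hold. \qed
\end{enumerate}

\end{document}
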